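# SENSITIVITY OF OPTIMALLY ROUNDED MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For an irreducible, positive recurrent Markov chain on a finite or countable state space, we consider rounding each transition probability up or down to a floating-point number and renormalizing the rows. If the relative spacing $u$ of the floating-point numbers is below an absolute constant, then the rounding directions can be chosen so that the invariant distribution $\pi$ changes by $O(u\sqrt{1+\mathrm{Ent}(\pi)})$ in total variation, and the logarithm of its $v$th largest entry changes by $O(u\log(v+1))$. The constants are absolute; neither reversibility nor any rate of convergence is assumed. For chains with $N$ states, such a rounding can be found in polynomially many operations on real numbers. The resulting orders $u\sqrt{\log N}$ and $u\log N$ are optimal in the worst case, whereas rounding to nearest can produce a logarithmic error of order $uN$. We also bound the error in the finite-time distributions when the rounding may depend on time.

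*Keywords:* Markov chain; perturbation bound; finite precision; invariant distribution; rate of convergence; discrepancy

2020 Mathematics Subject Classification: Primary 60J10; Secondary 65G50, 11K38, 90C40

## 1. Introduction

Most bounds on the sensitivity of the invariant distribution $\pi$ of a transition matrix $P$ belong to one of two families. In the first, the perturbation is multiplied by a measure of the time the chain needs to converge. Mitrophanov [13] proved that if the distance to stationarity after $n$ steps is at most $C\rho^n$ from every initial state, then

$$\|\tilde\pi-\pi\|\le\Big(\hat n+\frac{C\rho^{\hat n}}{1-\rho}\Big)\|\tilde P-P\|,\qquad \hat n=\lceil\log_\rho C^{-1}\rceil. \tag{1.1}$$

Related condition numbers are compared in [4]. For extensions to other forms of ergodicity, see [14], [17] and the survey [18]; for Gibbs samplers in which the convergence time enters through its square root, see [10]. The second family concerns relative errors. O'Cinneide [15] showed that relative errors of size $\varepsilon$ in the entries of an $N$-state matrix change each $\log\pi(v)$ by at most about $2N\varepsilon$, and Thiede, Van Koten and Weare [20] determined the sensitivity to each separate entry. For a chain that is both large and slowly converging, both families allow errors to be greatly amplified, and this amplification does occur.

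A standard reason for studying such bounds is that a computer can only represent a chain to finite precision [13], [16], [19]. The bounds above suggest that the number of bits must grow like the logarithm of the convergence time or of the number of states. However, rounding errors are partly under our control, since each entry may be rounded up or down. We ask how much precision is needed when these choices are made well.

It turns out that the rate of convergence can be eliminated altogether. Let $P$ be irreducible and positive recurrent, and consider floating-point numbers with $b\ge16$ significant bits and unrestricted exponent. Put $u=2^{1-b}$. We prove that the entries of $P$ can be rounded to neighbouring floating-point numbers so that, after normalization of the rows, the chain is positive recurrent and

$$\|\tilde\pi-\pi\|\le C_0u\sqrt{1+\mathrm{Ent}(\pi)},\qquad \Big|\log\frac{\tilde\pi(v)}{\pi(v)}\Big|\le C_0u\log\frac{2}{\pi(v)}\quad\text{for all }v. \tag{1.2}$$

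Here $\mathrm{Ent}$ is the Shannon entropy and $C_0$ is an absolute constant. For $N$ states the second bound can also be taken to be $C_0u\log(N+1)$, and we prove a matching lower bound. Thus $\log_2\log N+O(1)$ bits are sufficient, and in the worst case necessary, to preserve all invariant probabilities to a fixed relative accuracy. Rounding to nearest requires $\log_2N+O(1)$ bits. To our knowledge, no general bound of this kind was previously available.

These results concern a rounding chosen with knowledge of the whole matrix. They do not apply to errors imposed from outside, and our constants are large.

The proof uses methods from discrepancy theory. Lovász, Spencer and Vesztergombi [11] related the rounding of linear systems to subdeterminants, and Matoušek [12] and Jiang and Reis [9], building on Bansal [1], showed that small subdeterminants guarantee good roundings. We add two ingredients. First, for every finite irreducible chain, the $k\times k$ minors of the derivative of $\log\pi$ with respect to relative changes of the transition probabilities are at most $16^k$ in absolute value. Second, a minimum principle turns this infinitesimal statement into a bound for the nonlinear problem, with no remainder term.

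Section 2 introduces rounding schemes. The main theorem and its consequences for invariant and finite-time distributions are proved in Section 3. Section 4 treats the convergence rate and the computation of the rounded chain when the state space is finite. Section 5 gives lower bounds and examples, and the appendix compares our results with the closest earlier ones.

## 2. Preliminaries

The state space $\mathcal S$ is $\{1,\dots,N\}$ or $\{1,2,\dots\}$. Measures are row vectors, $e_x$ is the point mass at $x$, and $\|\cdot\|$ is the $l_1$-norm (for matrices, the largest $l_1$-norm of a row). The Euclidean norm is denoted by $|\cdot|$. Logarithms are natural unless a base is shown, and $\mathrm{Ent}(\pi)=-\sum_v\pi(v)\log\pi(v)$.

Let $P$ be a transition matrix and let $0<\varepsilon<1$. A *rounding scheme of precision $\varepsilon$* for $P$ is a family of sets $\mathcal A_x$, $x\in\mathcal S$, of probability vectors, each closed under entrywise convergence, such that

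$$|a(z)-P(x,z)|\le\varepsilon P(x,z),\qquad a\in\mathcal A_x,\ z\in\mathcal S, \tag{2.1}$$

$$P(x,\cdot)\text{ belongs to the closed convex hull of }\mathcal A_x. \tag{2.2}$$

By (2.1) and dominated convergence, $\mathcal A_x$ is compact in $l_1$. A *rounding* of $P$ is a matrix $\tilde P$ with $\tilde P(x,\cdot)\in\mathcal A_x$ for every $x$. It has the same zero entries as $P$. When it has a unique invariant distribution, we denote this by $\tilde\pi$.

**Example 2.1.** (*Floating-point numbers.*) Consider binary floating-point numbers with $b\ge3$ significant bits and unrestricted exponent, and put $u=2^{1-b}$. Each $w>0$ has nearest such numbers $w^-\le w\le w^+$, and $|w^\pm-w|\le uw$. Replace each positive entry $w$ of $P$ by $w^-$ or $w^+$. The resulting matrix $W$ represents the chain

$$\tilde P(x,z)=W(x,z)/s_x,\qquad s_x=\sum_zW(x,z). \tag{2.3}$$

The rows obtained in this way form a scheme of precision $\varepsilon=2u/(1-u)$. To check (2.2), take one uniform random variable $U$ on $[0,1]$, and round a nonrepresentable entry $w$ up exactly when $U<(w-w^-)/(w^+-w^-)$. Then $P(x,\cdot)=\mathbb E[s_x\tilde P(x,\cdot)]$ and $\mathbb Es_x=1$. For $N$ states, this expresses $P(x,\cdot)$ as a convex combination of at most $N+1$ elements of $\mathcal A_x$.

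**Example 2.2.** (*Continuous time.*) Let $\Lambda$ be a finite irreducible generator, and put $P=I+\Lambda/(2\max_x|\Lambda(x,x)|)$. Rounding the off-diagonal rates as above, and adjusting the diagonal, gives a scheme of precision $u$ for $P$. Our results on invariant distributions therefore also apply to finite chains in continuous time.

Suppose now that $P$ is irreducible and that $\mathcal S$ and all the $\mathcal A_x$ are finite. We shall use the standard linear description of a controlled chain [5]. A *policy* $q$ assigns to each $x$ a probability distribution $q(x,\cdot)$ on $\mathcal A_x$. It determines the irreducible matrix $Q$ with rows $Q(x,\cdot)=\sum_aq(x,a)a$, the invariant distribution $\mu$ of $Q$, and the array $y(x,a)=\mu(x)q(x,a)$. These arrays form the polytope

$$\mathcal Y=\Big\{y\ge0:\ \sum_{x,a}y(x,a)=1,\quad \sum_ay(z,a)=\sum_{x,a}y(x,a)a(z)\text{ for all }z\Big\}. \tag{2.4}$$

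Indeed, for $y\in\mathcal Y$, the vector $\mu(x)=\sum_ay(x,a)$ is invariant under the policy $y/\mu$, defined arbitrarily where $\mu$ vanishes. Irreducibility then forces $\mu>0$. Hence $\mu$, $q$ and $Q$ are continuous functions of $y\in\mathcal Y$. We call $y$ *pure* if each $q(x,\cdot)$ is a point mass. In that case $Q$ is a rounding of $P$.

## 3. Perturbation bounds and the choice of rounding

Throughout, $K=5000$. The numbering of the states is arbitrary, and the bounds are strongest for the states that come first.

**Theorem 3.1.** *Let $P$ be irreducible and positive recurrent, with a rounding scheme of precision $\varepsilon\le1/(2K)$. Then there is a random rounding $\tilde P$, almost surely positive recurrent, such that $\mathbb E\tilde\pi=\pi$ and*

$$\mathbb E\Big(\frac{\tilde\pi(v)}{\pi(v)}\Big)^{\lambda}\le(v+1)^{(K\varepsilon\lambda)^2},\qquad v\in\mathcal S,\quad 1\le|\lambda|\le\frac1{K\varepsilon}. \tag{3.1}$$

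The proof requires three lemmas, in which $\mathcal S$ and the sets $\mathcal A_x$ are finite.

Let $Q$ be an irreducible transition matrix with invariant distribution $\mu$. For a row vector $r$ with zero sum, let $h[r]$ be the unique function $h$ satisfying

$$(\mu h)(I-Q)=r,\qquad \sum_v\mu(v)h(v)=0, \tag{3.2}$$

where $\mu h$ is the entrywise product. A *transition* is a pair $f=(x,z)$ with $Q(x,z)>0$. Put

$$h_f=h[\mu(x)Q(x,z)(e_z-e_x)].$$

For $z\ne x$, this is the derivative of $\log\mu$ with respect to $\log Q(x,z)$, the diagonal entry absorbing the change.

**Lemma 3.1.** *Let $\mathcal V,\mathcal X\subseteq\mathcal S$, where $\mathcal V$ has $k\ge1$ elements and $\mathcal X$ has at most $k$. Then*

$$\sum_{\mathcal F}\big|\det(h_f(v))_{f\in\mathcal F,\,v\in\mathcal V}\big|\le16^k, \tag{3.3}$$

*where the sum is over all sets $\mathcal F$ of $k$ transitions starting in $\mathcal X$.*

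*Proof.* The determinant of $(h_f(v)-c_f)$ is an affine function of the vector $(c_f)$, because the subtracted matrix has rank at most one. By the normalization in (3.2),

$$\det(h_f(v))=\sum_o\mu(o)\det(h_f(v)-h_f(o)).$$

The terms with $o\in\mathcal V$ vanish. It therefore suffices to fix $o\notin\mathcal V$ and prove (3.3) for the functions $g_f=h_f-h_f(o)$.

Put $\mathcal W=\mathcal V\cup\mathcal X\cup\{o\}$. This set has $n+1$ elements, where $n\le2k$. Let $T(z,w)$ be the probability that the chain $Q$, started at $z$, first visits $\mathcal W$ at $w$, a visit at time zero being allowed. We define a weighted directed multigraph on $\mathcal W$. For each transition $(w,z)$ with $w\in\mathcal W$ and each $w'\in\mathcal W$, it has an arc $\alpha=(w,z,w')$ from $w$ to $w'$, with weight and incidence vector

$$c_\alpha=\mu(w)Q(w,z)T(z,w'),\qquad b_\alpha=e_w-e_{w'}.$$

We say that $\alpha$ lies over the transition $(w,z)$.

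The rows of $\operatorname{diag}(\mu)(I-Q)T$ indexed by states outside $\mathcal W$ vanish. For $w\in\mathcal W$, the row is

$$L(w,\cdot)=\sum_{\alpha\text{ leaving }w}c_\alpha b_\alpha.$$

Since $\mu(I-Q)=0$, these rows sum to zero. Equivalently, the weights entering and leaving each vertex are equal. It follows that

$$L+L^\top=\sum_\alpha c_\alpha b_\alpha^\top b_\alpha. \tag{3.4}$$

Multiplying (3.2) on the right by $T$ gives, for $f$ starting in $\mathcal X$,

$$\sum_{w\in\mathcal W\setminus\{o\}}g_f(w)L(w,\cdot)=-\sum_{\alpha\text{ over }f}c_\alpha b_\alpha. \tag{3.5}$$

From now on, delete the coordinate $o$ from each $b_\alpha$, and delete row and column $o$ from $L$. The arcs of positive weight connect $\mathcal W$, so the $n\times n$ matrix (3.4) is positive definite. The Ostrowski–Taussky inequality [8, Section 7.8] gives

$$\det L\ge\det\tfrac12(L+L^\top)=2^{-n}\det(L+L^\top). \tag{3.6}$$

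(After a congruence, this is the fact that $\det(I+S)\ge1$ for real skew-symmetric $S$.)

In the identity matrix indexed by $\mathcal W\setminus\{o\}$, replace the rows indexed by $\mathcal V$ with the vectors $g_f$, $f\in\mathcal F$. Then multiply on the right by $L$. The absolute value of the determinant of the product is $|\det(g_f(v))|\det L$. Its rows are the vectors (3.5), together with $L(w,\cdot)$ for $w\in\mathcal W\setminus(\mathcal V\cup\{o\})$.

Expand this determinant by multilinearity. Each term selects one arc over each $f\in\mathcal F$ and one arc leaving each of the remaining $w$. In a nonzero term the selected arcs are distinct, and so form a set $\mathcal T$ of size $n$. The absolute value of the term is $|\det(b_\alpha)_{\alpha\in\mathcal T}|\prod_{\alpha\in\mathcal T}c_\alpha$. Given $\mathcal T$, both $\mathcal F$ and the term are determined by specifying which $k$ arcs were selected over $\mathcal F$. Hence, even after summing over $\mathcal F$, each $\mathcal T$ occurs at most $2^n$ times. Since $\det(b_\alpha)_{\alpha\in\mathcal T}$ is an integer, the Cauchy–Binet formula and (3.4) give

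$$\det L\sum_{\mathcal F}|\det(g_f(v))|\le2^n\sum_{\mathcal T}\big(\det(b_\alpha)_{\alpha\in\mathcal T}\big)^2\prod_{\alpha\in\mathcal T}c_\alpha=2^n\det(L+L^\top).$$

By (3.6), the sum over $\mathcal F$ is at most $4^n\le16^k$. ∎

Now fix a point $y\in\mathcal Y$ that is not pure, with its $q$, $Q$ and $\mu$. Let $\mathcal I=\{(x,a):0<q(x,a)<1\}$, and extend vectors $\xi\in\mathbb R^{\mathcal I}$ by zero to the other pairs. Put

$$\mathcal D=\Big\{\xi\in\mathbb R^{\mathcal I}:\sum_a\sqrt{q(x,a)}\,\xi(x,a)=0\text{ for all }x\Big\},\qquad m=\dim\mathcal D.$$

If the support of $q(x,\cdot)$ has $d_x$ elements, then $m=\sum_x(d_x-1)\ge1$, and $\mathcal I$ has at most $2m$ elements. For $\xi\in\mathbb R^{\mathcal I}$, define

$$h^\xi=h\Big[\sum_{x,a}\mu(x)\sqrt{q(x,a)}\,\xi(x,a)\,(a-Q(x,\cdot))\Big]. \tag{3.7}$$

The passage from minors to a covariance matrix in the next lemma follows Matoušek [12] and Jiang and Reis [9, Lemma 2.3]. The device of holding some linear forms fixed while many variables remain undecided goes back to Beck and Fiala [2].

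**Lemma 3.2.** *Let $\varepsilon\le1/(2K)$ and $\beta=175\varepsilon$. There is a centred random vector $\xi\in\mathcal D$, with covariance matrix at most $I$, such that*

$$\mathbb E|\xi|^2\ge\frac m2,\qquad \mathbb E\,h^\xi(v)^2\le\beta^2\ \text{ for all }v,\qquad h^\xi(v)=0\ \text{ for }v\le\frac m4.$$

*Proof.* Write $h^\xi=J\xi$. The column of $J$ indexed by $(x,a)$ is $\sum_fh_fB(f,(x,a))$, where

$$B((x,z),(x,a))=\sqrt{q(x,a)}\,\frac{a(z)-Q(x,z)}{Q(x,z)},$$

and $B(f,(x,a))=0$ if $f$ does not start at $x$. Since $Q(x,z)$ is the mean of $a(z)$ under $q(x,\cdot)$,

$$\sum_aq(x,a)(a(z)-Q(x,z))^2\le\sum_aq(x,a)(a(z)-P(x,z))^2\le\varepsilon^2P(x,z)^2.$$

Thus each row of $B$ has Euclidean norm at most $\varepsilon/(1-\varepsilon)$. Any $k$ columns of $B$ involve only transitions starting in a set of at most $k$ states. The Cauchy–Binet formula, Hadamard's inequality and Lemma 3.1 now show that

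$$\text{every }k\times k\text{ minor of }J\text{ has absolute value at most }\Delta^k,\qquad \Delta=\frac{16\varepsilon}{1-\varepsilon}. \tag{3.8}$$

Put $j=\lfloor m/4\rfloor$ and $\mathcal D'=\{\xi\in\mathcal D:h^\xi(v)=0\text{ for }v\le j\}$. Let $\mathcal C$ be the compact convex set of symmetric matrices $\Sigma$ with $0\le\Sigma\le I$, range in $\mathcal D'$, and trace at least $m/2$.

Take a probability vector $w$ on $\mathcal S$, and let $\sigma_1\ge\sigma_2\ge\cdots\ge0$ be the eigenvalues of $Z=J^\top\operatorname{diag}(w)J$. Their $k$th elementary symmetric function is at least $\sigma_k^k$, and it equals the sum of the principal $k\times k$ minors of $Z$. By the Cauchy–Binet formula and (3.8),

$$\sigma_k^k\le\binom{2m}{k}\Delta^{2k}\sum_{v_1<\dots<v_k}w(v_1)\cdots w(v_k)\le\frac{(2m\Delta^2)^k}{(k!)^2}.$$

Consequently $\sigma_k\le2\mathrm e^2m\Delta^2/k^2$.

Let $\Pi$ be the orthogonal projection onto the subspace of $\mathcal D'$ orthogonal to the first $j$ eigenvectors of $Z$. Its rank is at least $m-2j\ge m/2$, so $\Pi\in\mathcal C$. Moreover,

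$$\sum_vw(v)(J\Pi J^\top)(v,v)=\operatorname{tr}(Z\Pi)\le\sum_{k>j}\sigma_k\le\frac{4\mathrm e^2m\Delta^2}{j+1}\le16\mathrm e^2\Delta^2\le\beta^2.$$

Since $w$ was arbitrary, the minimax theorem gives a $\Sigma\in\mathcal C$ with $(J\Sigma J^\top)(v,v)\le\beta^2$ for all $v$. Take $\xi$ to be centred Gaussian with covariance $\Sigma$. ∎

Each $\xi\in\mathcal D$ determines a straight line through $y$:

$$y_t(x,a)=y(x,a)(1+th^\xi(x))+t\mu(x)\sqrt{q(x,a)}\,\xi(x,a). \tag{3.9}$$

Write $h=h^\xi$. We have $\sum_ay_t(x,a)=\mu(x)(1+th(x))$, and (3.2) and (3.7) give

$$\sum_{x,a}y_t(x,a)a=\mu+t(\mu h)Q+t(\mu h)(I-Q)=\mu+t\mu h.$$

The zero coordinates of $y$ remain zero. Hence $y_t\in\mathcal Y$ for small $t$ of either sign, and its invariant distribution and policy are

$$\mu_t(x)=\mu(x)(1+th(x)),\qquad q_t(x,a)=q(x,a)+\frac{t\sqrt{q(x,a)}\,\xi(x,a)}{1+th(x)}. \tag{3.10}$$

For $v\in\mathcal S$ and $1\le|\lambda|\le1/(K\varepsilon)$, define continuous functions on $\mathcal Y$ by

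$$H=-\sum_{x,a}q(x,a)\log q(x,a),\qquad G_{v,\lambda}=\Big(\frac{\mu(v)}{\pi(v)}\Big)^\lambda\Big(\frac{1+H}{v+1+H}\Big)^{(K\varepsilon\lambda)^2}. \tag{3.11}$$

Dots will denote derivatives along (3.9) at $t=0$. The second derivatives are quadratic forms in $\xi$.

**Lemma 3.3.** *For the random vector of Lemma 3.2, we have $\mathbb E\ddot H\le-m/4$, and $\mathbb E\ddot G_{v,\lambda}\le0$ for all $v$ and $\lambda$ as above.*

*Proof.* By (3.10), $\dot q=\sqrt q\,\xi$ and $\ddot q=-2h\sqrt q\,\xi$. Both sum to zero over $a$ for each $x$. Define $\zeta=-\sqrt q\log q$ on $\mathcal I$; its entries lie in $[0,1]$. Then

$$\dot H=\langle\zeta,\xi\rangle,\qquad \ddot H=-|\xi|^2-2\sum_{(x,a)\in\mathcal I}h(x)\zeta(x,a)\xi(x,a).$$

Lemma 3.2 and the Cauchy–Schwarz inequality yield

$$\mathbb E\ddot H\le-\frac m2+4\beta m,\qquad \big|\mathbb E[h(v)\dot H]\big|\le\beta\sqrt{2m}. \tag{3.12}$$

Since $\beta\le|\lambda|\beta\le1/28$, the first assertion follows.

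Put $A=(K\varepsilon\lambda)^2\le1$ and $\phi(s)=((1+s)/(v+1+s))^A$. The function $\phi$ is increasing and concave on $[0,\infty)$. With $\phi$ and its derivatives evaluated at $H$,

$$\Big(\frac{\mu(v)}{\pi(v)}\Big)^{-\lambda}\ddot G_{v,\lambda}=\lambda(\lambda-1)h(v)^2\phi+\big(2\lambda h(v)\dot H+\ddot H\big)\phi'+\dot H^2\phi''.$$

By (3.12) and the inequality $(2\sqrt2+4)/28<1/4$, the expectation of the right-hand side is at most

$$2\lambda^2\phi\,\mathbb Eh(v)^2-\frac m4\phi'. \tag{3.13}$$

If $v\le m/4$, then $h(v)=0$ and (3.13) is nonpositive. Otherwise $m+1\le4v$. Since $H\le\sum_x\log d_x\le m$, we then have

$$\frac{m\phi'}{4\phi}=\frac{Amv}{4(1+H)(v+1+H)}\ge\frac{Amv}{4\cdot2m\cdot5v}=\frac A{40}\ge2\lambda^2\beta^2.$$

So (3.13) is nonpositive in this case too. ∎

We now use the functions (3.11) in place of an explicit martingale, in the spirit of Burkholder's method [3].

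*Proof of Theorem 3.1.* Suppose first that $\mathcal S$ is finite. By compactness and Carathéodory's theorem, we may replace each $\mathcal A_x$ by a finite subset that still satisfies (2.2). Choose $y_0\in\mathcal Y$ whose matrix $Q$ equals $P$.

Let $F$ be the sum of a linear function on $\mathcal Y$ and a finite nonnegative combination of the $G_{v,\lambda}$. For $\eta>0$, Lemma 3.3 shows that through every nonpure point there is a segment in $\mathcal Y$ along which $F+\eta H$ has a strictly negative second derivative. The minimum of $F+\eta H$ is therefore attained at a pure point. As $H$ vanishes at pure points, letting $\eta\to0$ gives

$$\min_{y\text{ pure}}F(y)\le F(y_0). \tag{3.14}$$

Take finitely many of the functions $G_{v,\lambda}$, and call them $G_1,\dots,G_l$. Consider the set of vectors

$$\big(\mathbb EY,\ \mathbb EG_1(Y)+s_1,\ \dots,\ \mathbb EG_l(Y)+s_l\big),$$

where $Y$ is a random pure point and $s_i\ge0$. This set is closed and convex. It contains $(y_0,G_1(y_0),\dots,G_l(y_0))$, for otherwise a strictly separating linear functional would have nonnegative coefficients in the last $l$ coordinates and would contradict (3.14).

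The distributions on the pure points form a compact set. Hence there is one random pure point $Y$ with $\mathbb EY=y_0$ and

$$\mathbb EG_{v,\lambda}(Y)\le G_{v,\lambda}(y_0)\le1$$

for all $v$ and $\lambda$. Since $H(Y)=0$, the rounding determined by $Y$ satisfies (3.1) and $\mathbb E\tilde\pi=\pi$.

Now let $\mathcal S$ be infinite. Let $T_n(z,\cdot)$ be the distribution of the first visit to $\{1,\dots,n\}$ by the chain $P$ started at $z$, a visit at time zero being allowed. The rows $P(x,\cdot)T_n$, $x\le n$, form the transition matrix of the chain observed only on this set. This matrix is irreducible, and its invariant distribution $\pi_n$ is $\pi$ conditioned on $\{1,\dots,n\}$. The sets $\mathcal A_xT_n$ form a scheme of precision $\varepsilon$ for it.

The finite case provides random rows $a_x\in\mathcal A_x$, $x\le n$, and a random probability vector $\mu_n$ such that $\mathbb E\mu_n=\pi_n$, the ratios $\mu_n(v)/\pi_n(v)$ satisfy (3.1), and

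$$\mu_n(v)=\sum_{x\le n}\mu_n(x)(a_xT_n)(v)\ge\sum_{x\le n}\mu_n(x)a_x(v),\qquad v\le n.$$

Extend $\mu_n$ by zero, and choose $a_x\in\mathcal A_x$ arbitrarily for $x>n$. The space $\prod_x\mathcal A_x\times[0,1]^{\mathcal S}$ is compact and metrizable, so a subsequence of these random elements converges in distribution to some $(\tilde P,\mu)$.

For fixed $k$ and $v\le k$, the conditions

$$\sum_{x\le k}\mu(x)\le1,\qquad \sum_{x\le k}\mu(x)\tilde P(x,v)\le\mu(v)$$

define a closed set, so they hold almost surely in the limit. Thus $\|\mu\|\le1$ and $\mu\tilde P\le\mu$. Also $\mathbb E\mu(v)=\pi(v)$ for every $v$, which forces $\|\mu\|=1$ almost surely. Since $\mu\tilde P$ and $\mu$ have the same mass, they are equal. The irreducible matrix $\tilde P$ is therefore positive recurrent, with $\tilde\pi=\mu$. Finally, $s\mapsto s^\lambda$ is a lower semicontinuous map from $[0,1]$ to $[0,\infty]$, so (3.1) passes to the limit. ∎

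**Corollary 3.1.** *Under the assumptions of Theorem 3.1, there is a positive recurrent rounding for which both*

$$\Big|\log\frac{\tilde\pi(v)}{\pi(v)}\Big|\le4K\varepsilon\log(v+1),\qquad v\in\mathcal S, \tag{3.15}$$

*and*

$$\|\tilde\pi-\pi\|\le8K\varepsilon\sum_v\pi(v)\sqrt{\log(v+1)}. \tag{3.16}$$

*If the states are numbered so that $\pi$ is nonincreasing, then the right-hand sides are at most $4K\varepsilon\log(2/\pi(v))$ and $8K\varepsilon\sqrt{\log2+\mathrm{Ent}(\pi)}$, respectively.*

*Proof.* Take the random rounding of Theorem 3.1, and put $R_v=\tilde\pi(v)/\pi(v)$. By Markov's inequality and (3.1) with $\lambda=\pm1/(K\varepsilon)$, the probability that (3.15) fails for some $v$ is at most $2\sum_{v\ge1}(v+1)^{-3}<1/2$.

Put $s_v=4K^2\varepsilon^2\log(v+1)$. Since $\mathbb ER_v=1$, the case $\lambda=2$ gives

$$\mathbb E|R_v-1|\le\min\{2,\sqrt{\mathrm e^{s_v}-1}\}\le2\sqrt{s_v}.$$

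Thus $\mathbb E\|\tilde\pi-\pi\|$ is at most half the right-hand side of (3.16), and (3.16) fails with probability at most $1/2$. Both bounds therefore hold with positive probability.

If $\pi$ is nonincreasing, then $v+1\le2/\pi(v)$. This and Jensen's inequality give the last assertion. ∎

For $b\ge16$, Example 2.1 has $\varepsilon\le1/(2K)$, so (1.2) follows.

The next theorem concerns finite-time distributions. Without an ergodicity assumption, the usual estimate of their error after $n$ steps is $n\varepsilon$ [13]. A rounding that varies with time reduces this growth to a logarithm.

**Theorem 3.2.** *Let $P$ be any transition matrix on $\mathcal S$ with a rounding scheme of precision $\varepsilon\le1/(2K)$. Fix a distribution $p_0$, and put $p_n=p_0P^n$. There are roundings $\tilde P_0,\tilde P_1,\dots$ such that $\tilde p_n=p_0\tilde P_0\cdots\tilde P_{n-1}$ has the same support as $p_n$ and*

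$$\Big|\log\frac{\tilde p_n(x)}{p_n(x)}\Big|\le8K\varepsilon\log(x+n+1)$$

*for all $n\ge0$ and all $x$ in this support.*

*Proof.* Define a chain whose states are a symbol $*$ and the pairs $(x,n)$ with $p_n(x)>0$. From $*$ it moves to $(x,0)$ with probability $p_0(x)$. From $(x,n)$ it moves to $*$ with probability $1/2$, and to $(z,n+1)$ with probability $P(x,z)/2$. This chain is irreducible, and it has an invariant distribution giving mass $1/3$ to $*$ and $2^{-n}p_n(x)/3$ to $(x,n)$.

Replacing $P(x,\cdot)$ by elements of $\mathcal A_x$ in the row of $(x,n)$ defines a scheme of precision $\varepsilon$. A rounding in this scheme specifies matrices $\tilde P_n$, whose unused rows we choose arbitrarily from the $\mathcal A_x$. Its invariant mass at $(x,n)$ is $2^{-n}\tilde p_n(x)/3$.

Number $*$ first, and then the pairs in order of increasing $x+n$. The number $v$ assigned to $(x,n)$ satisfies $v+1\le(x+n+1)^2$. The result now follows from (3.15). ∎

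**Remark 3.1.** Condition (2.1) cannot be replaced by a bound on absolute errors. Consider the two-state chain with off-diagonal entries $\delta/4$ and $\delta/2$, for which $\pi=(2/3,1/3)$. If each of these entries is rounded to $0$ or $\delta$, then the only irreducible result has invariant distribution $(1/2,1/2)$, however small $\delta$ is.

## 4. Convergence and computation for finite chains

In this section, $\mathcal S=\{1,\dots,N\}$ with $N\ge2$, the matrix $P$ is irreducible, and $\varepsilon\le1/(2K)$.

Let $\bar P(x,z)=\pi(z)P(z,x)/\pi(x)$, and let $\theta$ be the second largest eigenvalue of $P\bar P$, counted with multiplicity. Fill's bound [7], in the form used in [13, Theorem 4.2], is

$$\|p_0P^n-\pi\|\le\Big(\frac1{\min_v\pi(v)}-1\Big)^{1/2}\theta^{n/2}. \tag{4.1}$$

When $K\varepsilon\log N$ is small, our rounding nearly preserves both $\min_v\pi(v)$ and $1-\theta$. The first statement is contained in (3.15), and the second is the following theorem.

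**Theorem 4.1.** *Let $\tilde P$ be a rounding satisfying (3.15), define $\tilde\theta$ accordingly, and put $\delta=4K\varepsilon\log(N+1)$. Then*

$$\mathrm e^{-6\delta}(1-\theta)\le1-\tilde\theta\le\mathrm e^{6\delta}(1-\theta).$$

*Proof.* The matrix $P\bar P$ is reversible with respect to $\pi$, so

$$1-\theta=\min_{g\text{ nonconstant}}\frac{\sum_{x,x',z}\pi(x)P(x,z)\pi(x')P(x',z)\pi(z)^{-1}(g(x)-g(x'))^2}{\sum_{x,x'}\pi(x)\pi(x')(g(x)-g(x'))^2}.$$

On passing to $\tilde P$, each nonzero coefficient in the numerator changes, in either direction, by a factor of at most $\mathrm e^{3\delta}(1-\varepsilon)^{-2}\le\mathrm e^{4\delta}$. For the denominator the factor is at most $\mathrm e^{2\delta}$. ∎

The proof of Theorem 3.1 also leads to an algorithm. We count each arithmetic operation, comparison, exponential and logarithm of real numbers as one operation.

**Theorem 4.2.** *Suppose that finite sets $\mathcal A_x$, with $M$ elements in total, and a policy with $Q=P$ are given. Put $\ell=\sum_v\pi(v)\log(v+1)$. A deterministic algorithm finds, in a number of operations polynomial in $M$, a rounding such that*

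$$\Big|\log\frac{\tilde\pi(v)}{\pi(v)}\Big|\le6K\varepsilon\log(v+1)\quad\text{for all }v,\qquad \|\tilde\pi-\pi\|\le5K\varepsilon\sqrt{1+\ell}.$$

*In Example 2.1 we may take $M\le N(N+1)$.*

*Proof.* Put $\lambda=1/(K\varepsilon)$, $\lambda'=\max\{1,\lambda/\sqrt{1+\ell}\}$ and $\eta=1/(10M)$. Define

$$F=\sum_v\frac{G_{v,\lambda}+G_{v,-\lambda}}{(v+1)^3}+\sum_v\pi(v)G_{v,-\lambda'}+\frac HM.$$

At the given policy, $F\le5/2$. Until the policy is pure, we perform one of the following two steps. We shall see that $F\le3$ throughout.

(a) Suppose that $0<q(x,a)<\eta$ for some pair. Move this mass to the most probable element of $\mathcal A_x$. This does not increase $H$, and it changes only row $x$ of $Q$, with relative errors at most $3\eta\varepsilon$. By the Markov chain tree theorem, $\mu(v)$ is proportional to the sum, over spanning trees directed towards $v$, of the product of the transition probabilities on the tree. Each product contains at most one entry of row $x$. So each $\mu(v)$ changes by a factor of at most $\mathrm e^{7\eta\varepsilon}$, and $F$ increases by a factor of at most $\mathrm e^\eta$.

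(b) Otherwise all positive $q(x,a)$ are at least $\eta$. The vector of Lemma 3.2 satisfies $\mathbb E|\xi|^2\le m$, and Lemma 3.3 gives $\mathbb E\ddot F\le-m/(4M)$. The quadratic form $\ddot F+|\xi|^2/(8M)$ on $\mathcal D$ is therefore not positive semidefinite. Its coefficients are obtained by solving linear systems, and symmetric Gaussian elimination finds a unit vector $\xi\in\mathcal D$ with $\ddot F\le-1/(8M)$. Move to whichever of $y_\tau$ and $y_{-\tau}$ has the smaller value of $F$, where $\tau=cM^{-6}$ and $c>0$ is a small absolute constant.

To analyse step (b), note that (3.8) with $k=1$ gives $|\lambda h^\xi(v)|\le\sqrt M$. Let $|t|\le\tau$ and $i\in\{1,2,3\}$. By (3.10), $y_t\in\mathcal Y$ and $q_t\ge q/2$. The $i$th derivatives of $q_t(x,a)$, $\mu_t(v)^{\pm\lambda}$ and $\mu_t(v)^{-\lambda'}$ are $O(M^{i/2})$ times the values of these functions at zero. Hence the $i$th derivative of $H(y_t)$ is $O(M^{1+i/2})$. The functions $\phi$ in the proof of Lemma 3.3 satisfy $\phi^{(i)}=O(\phi)$. All the implied constants are absolute, so the third derivative of $F(y_t)$ is $O(M^5)$ as long as $F(y)\le3$. For sufficiently small $c$, Taylor's formula shows that step (b) decreases $F$ by at least $\tau^2/(32M)$.

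Step (a) shrinks the support of $q$, and step (b) preserves it. Thus step (a) occurs at most $M$ times, and $F\le\frac52\mathrm e^{1/10}<3$ throughout. These steps increase $F$ by less than $1$ in total. Since $F\ge0$, step (b) occurs $O(M^{13})$ times.

At termination $H=0$. Put $R_v=\tilde\pi(v)/\pi(v)$. From $F\le3$ we get $R_v^{\pm\lambda}\le3(v+1)^4\le(v+1)^6$, which is the first bound. The second is trivial if $\lambda<\sqrt{1+\ell}$. Otherwise $F\le3$ implies

$$\sum_v\pi(v)\max\{1,R_v^{-\lambda'}\}(v+1)^{-1/(1+\ell)}\le4.$$

By Jensen's inequality, $\lambda'\sum_v\pi(v)(-\log R_v)_+\le1+\log4$. Therefore

$$\|\tilde\pi-\pi\|=2\sum_v\pi(v)(1-R_v)_+\le2\sum_v\pi(v)(-\log R_v)_+\le\frac5{\lambda'}.\qquad∎$$

## 5. Lower bounds and examples

We return to floating-point numbers, and put $s=u/32$. The following theorem shows that the worst-case orders in Corollary 3.1 cannot be improved. This remains true if entries may be replaced by floating-point numbers much farther away than their neighbours.

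**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. For every $b\ge3$ and $d\ge1$, there is an irreducible aperiodic chain with $N=2^{d+2}-1$ states, all of whose positive entries lie in $[\frac12-s,\frac12+s]$, such that*

$$\max_v\Big|\log\frac{\tilde\pi(v)}{\pi(v)}\Big|\ge cu\log N,\qquad \|\tilde\pi-\pi\|\ge c\min\{1,u\sqrt{\log N}\}$$

*whenever these entries are replaced by $b$-bit floating-point numbers in $[\frac14,1]$ and the rows are normalized as in (2.3).*

*Proof.* The states are the vertices of a complete binary tree of depth $d+1$. From an internal vertex the chain moves to the left child with probability $\frac12+s$ and to the right child with probability $\frac12-s$. From a leaf it stays put or moves to the root, each with probability $\frac12$.

Floating-point numbers in $[\frac14,1]$ are multiples of $u/4$. For two such numbers $w$ and $w'$, the quantity

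$$\frac w{w+w'}=\frac12+\frac{w-w'}{2(w+w')}$$

is either at most $\frac12$ or at least $\frac12+2s$. So each internal vertex has a *favoured* child, whose transition probability is larger under $\tilde P$ than under $P$ by at least $s$.

For $j\le d$, let $\nu_j$ and $\tilde\nu_j$ be the distributions after $j$ steps from the root. On level $j$, the invariant distributions equal $\gamma\nu_j$ and $\tilde\gamma\tilde\nu_j$, where $\gamma=1/(d+3)$ and $\tilde\gamma$ are the masses of the root. Along the path of favoured children from the root to level $d$, the ratio $\tilde\pi/\pi$ grows by a factor of at least $(1+s)^d$. At one end of the path, therefore, $|\log(\tilde\pi/\pi)|\ge\frac d2\log(1+s)$. This proves the first bound.

A vertex on level $j\ge1$ determines a path from the root. Given this path, generate one bit for each step, independently, as follows. If the favoured child at that step has $P$-probability $r$, the bit equals $1$ with probability $1-r/2$ when that child was taken, and with probability $(1-r)/2$ otherwise. Conditionally on the earlier steps and bits, its success probability is exactly $\frac12$ under $P$ and at least $\frac12(1+s)$ under $\tilde P$. A transition kernel does not increase the variation distance, so

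$$\|\tilde\nu_j-\nu_j\|\ge\psi\big(\tfrac12(1+s)\big)-\psi\big(\tfrac12\big),\qquad \psi(r)=\mathbb P\{\mathrm{Bin}(j,r)>j/2\}.$$

We have $\psi'(r)=j\,\mathbb P\{\mathrm{Bin}(j-1,r)=\lfloor j/2\rfloor\}$. By Stirling's formula, this is at least an absolute constant times $\sqrt j$ for $0\le r-\frac12\le1/(4\sqrt j)$. Hence $\|\tilde\nu_j-\nu_j\|\ge c'\min\{1,s\sqrt j\}$, with $c'>0$ absolute. Finally,

$$\gamma\|\tilde\nu_j-\nu_j\|\le\|\tilde\gamma\tilde\nu_j-\gamma\nu_j\|+|\tilde\gamma-\gamma|\le2\|\tilde\gamma\tilde\nu_j-\gamma\nu_j\|.$$

Summing over $1\le j\le d$ proves the second bound. ∎

**Corollary 5.1.** *Let $N\ge7$ and $0<\delta\le1$. The least number of bits for which every irreducible chain with at most $N$ states has a floating-point rounding with $\max_v|\log(\tilde\pi(v)/\pi(v))|\le\delta$ is*

$$\log_2(\delta^{-1}\log N)+O(1).$$

*If $\delta$ is below an absolute constant, the corresponding number for $\|\tilde\pi-\pi\|\le\delta$ is $\log_2(\delta^{-1}\sqrt{\log N})+O(1)$.*

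*Proof.* The upper bounds follow from Example 2.1 and Corollary 3.1. For the lower bounds, apply Theorem 5.1 with the largest $d$ such that $2^{d+2}-1\le N$. ∎

We now compare this with the two usual rounding rules. Consider the walk on $\{1,\dots,N\}$ that moves down with probability $\frac12+s$ and up with probability $\frac12-s$, staying put when a move is impossible.

Rounding to nearest turns both probabilities into $\frac12$, so $\tilde\pi$ is uniform. Since $\log(\pi(1)/\pi(N))\ge4s(N-1)$, some logarithmic error is at least $u(N-1)/16$. On the infinite half-line, the same rule turns a positive recurrent chain into a null recurrent one.

Under independent unbiased rounding of the entries, $\log(\tilde\pi(1)/\tilde\pi(N))$ is, apart from two boundary terms of size $O(u)$, a sum of $N-2$ independent, identically distributed variables. Each is $O(u)$ and has variance of order $u^2$, so the sum fluctuates on the scale $u\sqrt N$. Table 1 summarizes the comparison. The upper bound in its first row is that of [15].

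TABLE 1: Worst-case behaviour over irreducible chains with at most $N$ states. The numbers of bits are for a fixed relative accuracy, up to additive constants.

| Rounding | Largest logarithmic error | Bits required |
|---|---|---|
| To nearest | of order $uN$ | $\log_2N$ |
| Independent, unbiased | at least of order $u\sqrt N$ | at least $\frac12\log_2N$ |
| Optimal | of order $u\log N$ | $\log_2\log N$ |

## Appendix A. The closest earlier results

*Perturbation bounds.* Every rounding satisfies $\|\tilde P-P\|\le\varepsilon$. Hence (1.1), for uniformly ergodic chains, and O'Cinneide's bound, for finite chains, apply to all roundings, including ours. For a rapidly converging or small chain they may be better than Corollary 3.1. Our bounds hold for a suitably chosen rounding, and in return they need neither uniform ergodicity nor a finite state space. For $N$ states, they reduce O'Cinneide's factor $N$ to $\log N$.

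*Linear discrepancy.* Jiang and Reis [9] proved that if all $k\times k$ minors of an $n_1\times n_2$ matrix $J$ are at most $\Delta^k$ in absolute value, for every $k$, then there is a sign vector $\xi$ for which all entries of $J\xi$ are $O(\Delta\sqrt{\log n_1\log n_2})$. Together with Lemma 3.1, this controls the first-order effect of rounding, but it does not yield Corollary 3.1.

To see why, take a birth–death chain with upward probability $\frac13$ and downward probability $\frac23$, and replace the upward probabilities alternately by $\frac13(1\pm\varepsilon)$. The first-order change in every $\log\pi(v)$ is $O(\varepsilon)$. However, the second derivative of $\log(r/(1-r))$ does not vanish at $r=\frac13$, so for $N\gg1/\varepsilon$ the true change in $\log(\pi(N)/\pi(1))$ has order $N\varepsilon^2$. Our proof avoids this remainder because the invariant distribution is exactly affine along the lines (3.9).

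*Deterministic policies.* A rounding scheme is a Markov decision process in which $P$ arises from a randomized stationary policy, and a rounding is a deterministic stationary policy. For finite models it is classical that $\pi$ is a mixture of the invariant distributions of deterministic policies [5]. What Theorem 3.1 adds is that the mixture can be concentrated near $\pi$. Feinberg and Piunovskiy [6] proved that, in atomless discounted or uniformly absorbing models, a deterministic policy can match finitely many expected rewards exactly. Corollary 3.1 gives a quantitative counterpart for discrete state spaces, under condition (2.1) with $\varepsilon\le1/(2K)$. With $N$ states, a single deterministic policy matches the long-run average of every nonnegative function of the state to within a factor of $(N+1)^{4K\varepsilon}$.
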